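# Misspecified Gaussian Process Bandits via Laplacian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the asymptotic price of an unknown model discrepancy in Gaussian process bandits. The reward function is a Gaussian process sample plus an independent, otherwise arbitrary function bounded by $\epsilon$. For general kernels, existing regret bounds contain the term $\epsilon T\sqrt{\gamma_T}$, where $\gamma_T$ is the maximum information gain. We remove the factor $\sqrt{\gamma_T}$ for every kernel. Our algorithm does not know $\epsilon$ and has Bayesian regret at most $2\epsilon T+\widetilde O(\gamma_T\sqrt T)$, where the constant $2$ is optimal. It updates its model along eigenvectors defined by a graph Laplacian on the actions, so that the bias caused by the discrepancy performs gradient ascent on a regularized reward. A second algorithm has simple regret $\widetilde O(\epsilon+\sqrt{\gamma_T/T})$. Without independence, the factor $\sqrt{\gamma_T}$ is necessary up to logarithms.

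## 1 Introduction

A Gaussian process (GP) prior is rarely an exact description of a reward function. It may ignore some input variables, omit interactions, or smooth over fine-scale structure. A standard way to acknowledge these defects is to write reality as the model plus an independent discrepancy [12]. Usually the discrepancy receives a prior of its own. This paper concerns the case where nothing is known about it except that it is bounded.

Specifically, a learner makes $T$ sequential noisy queries of

$$
f=u+m,\qquad u\sim\mathcal{GP}(0,k),\qquad \|m\|_\infty\le\epsilon, \tag{1.1}
$$

where $k$ is known and $m$ is an unknown function independent of $u$. A maximizer of $u$ is $2\epsilon$-optimal for $f$, so one may hope that the discrepancy costs $2\epsilon$ per round.

Existing guarantees for general kernels charge $\epsilon\sqrt{\gamma_T}$ per round instead. The reason is extrapolation: errors of size $\epsilon$ at the queried points can combine into a much larger error at an unqueried optimum. For worst-case rewards this amplification is unavoidable. With $d$ features, improving substantially on accuracy $\epsilon\sqrt d$ can require a number of queries that is superpolynomial in $d$ [8, 14].

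Those lower bounds choose the discrepancy after the linear part of the reward, so they do not apply to (1.1). They leave open whether a good representation is sufficient on average: can a learner reach accuracy $O(\epsilon)$, for every kernel, with a number of queries polynomial in the complexity of the model? We show that it can.

### 1.1 Overview of our Approach

A learner who ignores $m$ computes the correct posterior covariance and a biased posterior mean. The usual remedy is to bound the bias at every action and widen the confidence intervals accordingly. We do not bound the bias. We choose measurements that control the direction in which it moves.

Consider the policy that draws a function from the working posterior and selects an action by softmax. Its derivative with respect to the posterior mean is a graph Laplacian $H$ on the actions. Let $C$ be the posterior covariance. If we measure $\langle a,f\rangle$ for an eigenvector $a$ of $HC$, then the bias moves in an ascent direction for an entropy-regularized reward. The initial value of that reward is at least $\mathbb E\max u-\epsilon$. It exceeds the reward of the policy by a temperature term and by $\operatorname{tr}(CH)$, which the information gain controls.

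The argument requires Gaussian measurements of $\langle a,f\rangle$, a quantity that may involve every action. We produce them from point queries by importance sampling and a rejection step.

### 1.2 Contributions and Related Work

Theorem 2.4 bounds the Bayesian regret by $2\epsilon T+\widetilde O(\gamma_T\sqrt T)$ for every kernel. Theorem 3.1 bounds the simple regret by $\widetilde O(\epsilon+\sqrt{\gamma_T/T})$, whose second term matches the well-specified bound of [19] up to logarithms. Proposition 4.1 shows that the constant $2$ is optimal and that independence cannot be dropped. To our knowledge, no bound free of the amplification factor was known for (1.1), even for linear kernels on arbitrary action sets.

For functions uniformly close to an RKHS ball, Bogunovic and Krause [4] prove regret $\widetilde O(\gamma_T\sqrt T+\epsilon T\sqrt{\gamma_T})$; see also [5]. They compare the working mean with the mean computed from discrepancy-free data. Kim, Sanz-Alonso and Yang [13] use this comparison for GP samples and obtain $\widetilde O(\sqrt{\gamma_TT}+\epsilon T\sqrt{\gamma_T})$. We use the same pair of means in Appendix A.

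The amplification can be reduced under additional structure, such as sparsity [7], errors proportional to the suboptimality gap [15], or spectral and localization conditions on the kernel [16]. Sensitivity to a misspecified prior is studied in total variation in [18]. Such bounds do not cover (1.1), since the laws of $f$ and $u$ can be mutually singular for every $\epsilon>0$.

Several of our tools come from other areas. Regression in the geometry of a policy yields an ascent direction even when the model is wrong; this is the principle of compatible function approximation [20, 10]. Hessians of Gaussian-smoothed maxima appear in online learning [1]. Our rejection step is a Poisson coin [2], a type of Bernoulli factory [11]. Section 3 reveals a Gaussian vector gradually, as in stochastic localization [9]. The new step is to combine the ascent property with the martingale structure of the posterior, which turns local improvement into a comparison with the global maximum.

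### 1.3 Outline

- Section 2 introduces *Laplacian Thompson sampling* (L-TS) and states the main result.
- Section 3 treats simple regret.
- Section 4 gives lower bounds.
- Section 5 discusses limitations.
- The appendices contain the proofs.

### 1.4 Notation

Functions and measures on a finite set are identified with vectors, and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. We write $\preceq$ for the positive semidefinite order, $\operatorname{Ent}$ for Shannon entropy, and $\varphi$ for the standard normal density. The symbol $\lesssim$ hides a universal constant. The notation $\widetilde O$ also hides powers of the logarithms of the horizon and of the number of actions.

## 2 The L-TS Algorithm

Subsection 2.1 fixes the setting and Subsection 2.2 gives the algorithm. Subsections 2.3 and 2.4 explain its two components, and Subsection 2.5 states the regret bound.

### 2.1 Problem Formulation

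Let $\mathcal X$ be a set of $K\ge2$ actions and let $T\ge3$ be a known horizon. In round $t$ the learner chooses $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\eta_t$.

**Assumption 2.1.** We have $f=u+m$, where $u\sim\mathcal N(0,k)$ with $k(x,x)\le1$ for all $x$, and $\|m\|_\infty\le\epsilon\le1$. The noise variables are i.i.d. $\mathcal N(0,\sigma^2)$ with $0\le\sigma\le1$. The discrepancy $m$ may be deterministic or random, and $u$, $m$ and the noise are independent. The learner knows $k$, but need not know $\epsilon$, $\sigma$, or the law of $m$.

The Bayesian regret, and the simple regret of a final recommendation $\hat x$, are

$$
R_T=\mathbb E\sum_{t=1}^T\big(\max f-f(x_t)\big),\qquad S_T=\mathbb E\big[\max f-f(\hat x)\big].
$$

We define the maximum information gain with repetitions allowed, and round it up to one for convenience:

$$
\gamma_n=1\vee\max_{x_1,\dots,x_n\in\mathcal X}\tfrac12\log\det\big(I+[k(x_i,x_l)]_{i,l\le n}\big).
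$$

Throughout,

$$
L=\log(KT),\qquad D=4\sqrt L,\qquad \nu^2=2D,\qquad n_T=\lceil T/\gamma_T\rceil.
$$

### 2.2 Main Algorithm

For an inverse temperature $\beta>0$ and $z\in\mathbb R^K$, let

$$
\Lambda(z)=\frac1\beta\log\sum_xe^{\beta z(x)},\qquad q(z)=\nabla\Lambda(z).
$$

Thus $q(z)$ is the softmax distribution, and $\nabla^2\Lambda=\beta(\operatorname{diag}q-qq^\top)$.

The algorithm runs in epochs and maintains a working posterior $\mathcal N(\hat\mu_j,C_j)$, starting from $\hat\mu_0=0$ and $C_0=k$. Define

$$
p_j=\mathbb E_Z\,q(Z),\qquad H_j=\mathbb E_Z\,\nabla^2\Lambda(Z),\qquad Z\sim\mathcal N(\hat\mu_j,C_j). \tag{2.1}
$$

Here $p_j$ is a softened Thompson sampling distribution. The matrix $H_j$ is the Laplacian of the graph on $\mathcal X$ with weights $\beta\,\mathbb E_Z[q_x(Z)q_{x'}(Z)]$. Two actions are strongly connected when they are likely to be nearly tied for first place.

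Let $\lambda_j$ be the largest eigenvalue of $B_j=H_j^{1/2}C_jH_j^{1/2}$, let $v_j$ be a corresponding unit eigenvector chosen by a fixed measurable rule, and set $a_j=H_j^{1/2}v_j$. Given a measurement $Y_j$ of $\langle a_j,f\rangle$, we apply the Gaussian update with noise variance $\nu^2$:

$$
\hat\mu_{j+1}=\hat\mu_j+\frac{Y_j-\langle a_j,\hat\mu_j\rangle}{\nu^2+\lambda_j}\,C_ja_j,\qquad
C_{j+1}=C_j-\frac{C_ja_ja_j^\top C_j}{\nu^2+\lambda_j}. \tag{2.2}
$$

Queries are drawn from

$$
\pi_j=(1-\beta^{-1})\,p_j+\beta^{-1}\tilde p_j,\qquad \tilde p_j(x)\propto a_j(x)^2/p_j(x), \tag{2.3}
$$

with $\tilde p_j=p_j$ if $a_j=0$.

> **Algorithm 2.1 (L-TS).**
> **Input:** kernel $k$, horizon $T$, inverse temperature $\beta\ge D$, and the epoch length $b$ of Proposition 2.3.
>
> For $j=0,1,\dots$, stopping as soon as $T$ queries have been made:
> 1. Compute $p_j$, $H_j$, $a_j$ and $\pi_j$.
> 2. Query $b$ independent samples from $\pi_j$.
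> 3. Convert the responses into a scalar $Y_j$ using Proposition 2.3.
> 4. Update the working posterior by (2.2).

### 2.3 Choice of Measurement

The definition of $a_j$ gives

$$
a_j^\top C_ja_j=\lambda_j,\qquad H_jC_ja_j=\lambda_ja_j,\qquad a_ja_j^\top\preceq H_j\preceq\beta\operatorname{diag}p_j. \tag{2.4}
$$

The middle identity is what makes the bias harmless. To isolate its effect, consider the *ideal process*, in which (2.2) is driven by $Y_j=\langle a_j,f\rangle+\nu\zeta_j$ with fresh standard normal variables $\zeta_j$. The following result is proved in Appendix A.

**Proposition 2.2.** *Let Assumption 2.1 hold with $m$ deterministic, and let $\beta\ge D$. In the ideal process, for all $j\ge0$,*

$$
\mathbb E\langle p_j,f\rangle\ \ge\ \mathbb E\max u+\langle p_0,m\rangle-\frac{\log K}{\beta}-\mathbb E\operatorname{tr}B_j-6jT^{-4}.
$$

The trace term will be bounded uniformly in $m$. The discrepancy therefore enters only through its average under the initial policy $p_0$.

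### 2.4 Choice of Queries

An importance sampling estimate of $\langle a_j,f\rangle$ is unbiased, but its error is not Gaussian and its variance depends on $f$. The next result, proved in Appendix B, removes both defects.

**Proposition 2.3.** *Let $\beta\ge D$. There are an integer $b$ with $\beta\le b\lesssim\beta D\log^2T$ and a randomized procedure with the following property. For every fixed $f$ with $\|f\|_\infty\le D$ and every state $(\hat\mu_j,C_j)$, it maps $b$ independent queries from $\pi_j$ and their responses to a scalar $Y_j$. The law of $Y_j$ is within $T^{-3}$ in total variation of $\mathcal N(\langle a_j,f\rangle,\nu^2)$.*

### 2.5 Main Result: Regret Bound

Our main theorem is proved in Appendix C.

**Theorem 2.4.** *Let Assumption 2.1 hold and set*

$$
\beta=\frac1{\log T}\sqrt{\frac{T}{\gamma_T\gamma_{n_T}}}.
$$

*Run Algorithm 2.1 if $\beta\ge D$, and otherwise draw every query from $p_0$. Then, for a universal constant $c$,*

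$$
\mathbb E\sum_{t=1}^Tf(x_t)\ \ge\ T\big(\mathbb E\max u+\mathbb E\langle p_0,m\rangle\big)-c\log(KT)\log T\sqrt{T\gamma_T\gamma_{n_T}}. \tag{2.5}
$$

*In particular,*

$$
R_T\ \le\ 2\epsilon T+c\log(KT)\log T\sqrt{T\gamma_T\gamma_{n_T}}. \tag{2.6}
$$

**Remark 2.5.** Since $n_T\le T$, the last term is $\widetilde O(\gamma_T\sqrt T)$. For a kernel of rank $d$, the regret is at most $2\epsilon T+\widetilde O(d\sqrt T)$. Hence average regret $2\epsilon+\delta$ is reached after a number of queries polynomial in $d$, $\log K$ and $1/\delta$. More generally, if $\gamma_n=\widetilde O(n^\alpha)$ with $\alpha<1$, the last term is $\widetilde O(T^{1-(1-\alpha)^2/2})$, which is sublinear. □

**Remark 2.6.** If $m$ is random with mean zero, the right side of (2.5) does not involve $m$ at all. If $\mathcal X$ discretizes a larger domain on which $|m|\le\epsilon$, the regret over that domain exceeds the bound (2.6) by at most $T\,\mathbb E[\sup u-\max_{\mathcal X}u]$. No continuity of $m$ is needed. □

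## 3 Simple Regret at the Well-Specified Rate

L-TS extracts one scalar from each epoch, which costs a factor $\sqrt{\gamma_{n_T}}$ in the sublinear term. For simple regret this factor can be avoided, at the price of logarithms multiplying $\epsilon$.

Set

$$
\kappa=\frac1{2\log K},\qquad J=\lceil 2\log K\log T\rceil,\qquad t_j=1-(1-\kappa)^j.
$$

The learner simulates an independent Brownian bridge $(\mathcal B_t)_{t\in[0,1]}$ in $\mathbb R^K$ with covariance $(s\wedge t-st)k$. Then $U_t=tu+\mathcal B_t$ is a Brownian motion with $U_1=u$. Write $h_j=U_{t_j}$. A response $y$ at $x$ gives the pseudo-observation

$$
t_jy+\mathcal B_{t_j}(x)=h_j(x)+t_jm(x)+t_j\eta. \tag{3.1}
$$

Anything computed from the pseudo-observations of stages $1,\dots,j$ is independent of the later increments of $U$.

For $h\in\mathbb R^K$, let $P_j(h)$ be the law of the maximizer of $h+\sqrt{1-t_j}\,u'$, where $u'\sim\mathcal N(0,k)$ and ties are broken in a fixed order.

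> **Algorithm 3.1.** Set $\hat h_0=0$ and $n=\lfloor T/J\rfloor$. If $n=0$, return a fixed action. Otherwise, for $j=1,\dots,J$:
> 1. For $i=1,\dots,n$, let $g_i$ be the kernel ridge fit, with regularization $1$, to the first $i-1$ pseudo-observations of this stage. Query $x_i\sim\frac12P_{j-1}(\hat h_{j-1})+\frac12P_j(g_i)$ and form (3.1).
> 2. Choose $\hat h_j$ uniformly from $g_1,\dots,g_n$.
>
> Return $\hat x\sim P_J(\hat h_J)$.

**Theorem 3.1.** *Under Assumption 2.1, Algorithm 3.1 satisfies*

$$
S_T\lesssim J\epsilon+J^{3/2}\sqrt{\frac{\gamma_T\log K}{T}}.
$$

The proof is in Appendix D.

## 4 Lower Bounds

The next result adapts familiar needle and truncation constructions [8, 14, 6] to a Gaussian prior. It is proved in Appendix E.

**Proposition 4.1.** *Let $T\ge3$ and $0<\epsilon\le1$.*

*(a) Take any kernel and replace each action by $T^2$ identical copies, which leaves every $\gamma_n$ unchanged. There is a discrepancy satisfying Assumption 2.1 for which every algorithm has $R_T\ge2\epsilon(T-1)$.*

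*(b) Let $d\ge16\log(8T)$. There are a linear kernel on $\{-1,1\}^d$ with $k(x,x)\le1$ and a discrepancy $m$, depending on $u$, with $\|m\|_\infty\le\epsilon$, for which every algorithm has*

$$
R_T\ge\epsilon T\sqrt{\frac{d}{32\log(8T)}}.
$$

In (b) we have $\gamma_T\le d\log T$, so $\epsilon$ is amplified by at least a constant times $\sqrt{\gamma_T}/\log T$. For the same kernel, fixed $\epsilon$ and $T=d^5$, Theorem 2.4 gives $R_T\le(2\epsilon+o(1))T$ for every independent discrepancy as $d\to\infty$.

## 5 Discussion

An independent discrepancy of size $\epsilon$ costs $2\epsilon$ per round for every kernel. The amplification in worst-case theory requires the discrepancy to depend on the realized signal. Three questions remain open.

**The Sublinear Term.** We do not obtain cumulative regret $\widetilde O(\sqrt{\gamma_TT}+\epsilon T)$. When $\epsilon$ is very small, the bound $\widetilde O(\sqrt{\gamma_TT}+\epsilon T\sqrt{\gamma_T})$ can be better than (2.6).

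**Computation.** Our guarantees count queries and treat the Gaussian integrals (2.1) as exact. These integrals require no access to $f$, but we have not analyzed their numerical approximation.

**Jointly Gaussian Discrepancies.** A discrepancy that is correlated with $u$ but jointly Gaussian with it lies between Theorem 2.4 and Proposition 4.1(b). We do not know whether amplification is necessary in that case.

## Appendix A: Proof of Proposition 2.2

Since $D-1\ge3\sqrt L$, a union bound gives $\mathbb P(\|f\|_\infty>D+s)\le2Ke^{-(D-1+s)^2/2}\le T^{-4}e^{-s}$ for $s\ge0$. Hence

$$
\mathbb P(\|f\|_\infty>D)\le T^{-4},\qquad \mathbb E(\|f\|_\infty-D)_+\le T^{-4}. \tag{A.1}
$$

Note also that $D\ge4\sqrt{\log 6}>5$ and $\log K/\beta\le D/16$.

Let $\mathcal F_j=\sigma(Y_0,\dots,Y_{j-1})$ and write $\mathbb E_j$ for conditional expectation given $\mathcal F_j$. Each $a_j$ is $\mathcal F_j$-measurable, so the true conditional law of $f$ is $\mathcal N(\mu_j,C_j)$. Here $\mu_j$ obeys the same recursion (2.2) as $\hat\mu_j$, but starts from $\mu_0=m$. The offset $r_j=\mu_j-\hat\mu_j$ therefore satisfies

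$$
r_0=m,\qquad r_{j+1}=r_j-\tau_jC_ja_j,\qquad \tau_j=\frac{\langle a_j,r_j\rangle}{\nu^2+\lambda_j}. \tag{A.2}
$$

In particular, $r_{j+1}$ is $\mathcal F_j$-measurable, and

$$
f-r_j\mid\mathcal F_j\ \sim\ \mathcal N(\hat\mu_j,C_j). \tag{A.3}
$$

Define the regularized reward

$$
\begin{aligned}
G(r)&=\langle q(f-r),f\rangle+\beta^{-1}\operatorname{Ent}(q(f-r))\\
&=\Lambda(f-r)+\langle q(f-r),r\rangle.
\end{aligned} \tag{A.4}
$$

The two expressions agree because $\Lambda(z)=\langle q(z),z\rangle+\beta^{-1}\operatorname{Ent}(q(z))$.

**Lemma A.1.** *For every $j$, we have $\mathbb EG(r_{j+1})\ge\mathbb EG(r_j)-6T^{-4}$.*

*Proof.* Condition on $\mathcal F_j$ and drop the subscript $j$ from the state variables. If $\lambda=0$, then $Ca=0$ and the offset does not change. Otherwise put

$$
w=Ca,\qquad g(t)=\mathbb E_jG(r-tw),\qquad F=\mathbb E_j\|f\|_\infty.
$$

We must bound $g(\tau)-g(0)$ from below.

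*First derivative.* Differentiating the second expression in (A.4), the terms $\pm\langle q,w\rangle$ cancel. By (A.3) and (2.4),

$$
g'(0)=w^\top\mathbb E_j[\nabla^2\Lambda(f-r)]\,r=\langle HCa,r\rangle=\lambda\langle a,r\rangle.
$$

Consequently,

$$
\tau g'(0)=(\nu^2+\lambda)\lambda\tau^2\ge2D\lambda\tau^2. \tag{A.5}
$$

*Second derivative.* Let $\bar w=w/\sqrt\lambda$. Since $C\preceq k$, Cauchy–Schwarz gives $\|\bar w\|_\infty\le1$. Write

$$
f=f_\perp+\xi\bar w,\qquad \xi=\langle a,f-\mu\rangle/\sqrt\lambda.
$$

Then $\xi$ is standard normal and independent of $f_\perp$, so $\mathbb E_j\|f_\perp\|_\infty\le F$ by Jensen's inequality. For $z\in\mathbb R$, set $Q(z)=q(f_\perp-r+z\bar w)$ and

$$
A_0(z)=\langle Q(z),f_\perp\rangle+\beta^{-1}\operatorname{Ent}(Q(z)),\qquad A_1(z)=\langle Q(z),\bar w\rangle.
$$

We have $|A_0|\le\|f_\perp\|_\infty+D/16$ and $|A_1|\le1$. With $s=t\sqrt\lambda$, the first expression in (A.4) reads $G(r-tw)=A_0(\xi+s)+\xi A_1(\xi+s)$. Therefore

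$$
g(t)=\mathbb E_j\int\big[A_0(z)\varphi(z-s)-A_1(z)\varphi'(z-s)\big]\,dz.
$$

Differentiate twice under the integral, and use $\|\varphi''\|_{L^1}=4\varphi(1)<1$ and $\|\varphi'''\|_{L^1}\le\sqrt6$. For every $t$,

$$
|g''(t)|\le\lambda(F+D/16+3)\le\lambda(F+D). \tag{A.6}
$$

*Conclusion.* If $F\le2D$, Taylor's theorem with (A.5) and (A.6) gives

$$
g(\tau)-g(0)\ge\big(2D-\tfrac32D\big)\lambda\tau^2\ge0.
$$

If $F>2D$, the first expression in (A.4) gives

$$
g(\tau)-g(0)\ge-2F-D/16\ge-6(F-D).
$$

Finally, $\mathbb E(F-D)_+\le T^{-4}$ by conditional Jensen and (A.1). ∎

We now prove the proposition. Since $f-r_0=u$,

$$
\mathbb EG(r_0)=\mathbb E\Lambda(u)+\langle p_0,m\rangle\ge\mathbb E\max u+\langle p_0,m\rangle.
$$

Put $Z=f-r_j$, so that $f=\mu_j+(Z-\hat\mu_j)$. By (A.3) and Gaussian integration by parts,

$$
\mathbb E_j\langle q(Z),f\rangle=\langle p_j,\mu_j\rangle+\operatorname{tr}(C_jH_j)=\mathbb E_j\langle p_j,f\rangle+\operatorname{tr}B_j.
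$$

Thus $\mathbb EG(r_j)\le\mathbb E\langle p_j,f\rangle+\mathbb E\operatorname{tr}B_j+\log K/\beta$. Applying Lemma A.1 $j$ times completes the proof. ∎

## Appendix B: Proof of Proposition 2.3

We first show how to generate a Gaussian variable from biased signs, using the Poisson coin of [2].

**Lemma B.1.** *There is a procedure that reads i.i.d. signs in $\{-1,1\}$ with unknown mean $\theta$ and returns an exact $\mathcal N(\theta,1)$ variable. For a universal $c_1$, it reads more than $c_1\log T$ signs with probability at most $T^{-5}$.*

*Proof.* Draw $\xi$ with density proportional to $\varphi(\xi)e^{|\xi|}$, and then draw $N\sim\operatorname{Poisson}(2|\xi|)$. Read $N$ new signs. Return $\xi$ if all of them equal $\operatorname{sgn}\xi$, and otherwise start again.

Given $\xi$, the acceptance probability is

$$
\exp\Big(-2|\xi|\,\frac{1-\theta\operatorname{sgn}\xi}{2}\Big)=e^{-|\xi|+\theta\xi}.
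$$

The output density is therefore proportional to $\varphi(\xi)e^{\theta\xi}$, as required.

Since $\int\varphi(\xi)e^{|\xi|}d\xi\le4$, each trial succeeds with probability at least $1/4$. Thus $O(\log T)$ trials suffice, except with probability $T^{-5}/2$. The counts $N$ are i.i.d., with a law that does not depend on $\theta$ and satisfies $\mathbb Ee^N<\infty$. By Chernoff's bound, their sum over those trials is $O(\log T)$, except with probability $T^{-5}/2$. ∎

Fix $f$ and the state, drop the subscript $j$, and let $z=\langle a,f\rangle$.

*Importance sampling.* By (2.4), $\sum_xa(x)^2/p(x)\le\beta$. Hence, pointwise,

$$
\pi\ge\frac p2+\frac{a^2}{\beta^2p}\ge\frac{|a|}{\beta},
$$

and also $\sum_xa(x)^2/\pi(x)\le2\beta$. For a query $x\sim\pi$ with response $y$, the variable $W=a(x)y/\pi(x)$ has mean $z$.

If $|s|\le1/(\beta D)$, then $|sW|\le1+|\eta|$. For a universal $c_0\ge1$, it follows that

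$$
\log\mathbb Ee^{s(W-z)}\le\frac{s^2}2\,\mathbb E\big[W^2e^{|sW|}\big]\le s^2\beta\,\mathbb E\big[(D+|\eta|)^2e^{1+|\eta|}\big]\le\frac{c_0\beta D^2s^2}{2}.
$$

Let $\bar W$ be the average of $b_0=\lceil20c_0\beta D\log T\rceil$ independent copies of $W$. Apply Chernoff's bound with $s=\pm\nu/(2c_0\beta D^2)$, which is allowed because $\nu\le D$. For $t\ge1/2$ this yields

$$
\mathbb P(|\bar W-z|>\nu t)\le2\exp\Big(-\frac{b_0t}{2c_0\beta D}\Big)\le2T^{-10t}. \tag{B.1}
$$

*The procedure.* Take $b_1=\lceil c_1\log T\rceil$ and $b=b_0(b_1+1)$. Form independent block averages $\bar W_0,\dots,\bar W_{b_1}$. For each $i\ge1$, draw a sign whose conditional mean is $(\bar W_i-\bar W_0)/\nu$ clipped to $[-1,1]$.

Given $\bar W_0$, these signs are i.i.d. with some mean $\theta$. Apply Lemma B.1 to obtain $\xi$, and return $Y=\bar W_0+\nu\xi$. If the signs run out, return $\bar W_0$.

*Accuracy.* By (B.1), $|\bar W_0-z|\le\nu/2$ except with probability $2T^{-5}$. On that event, the bias from clipping satisfies

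$$
\Big|\theta-\frac{z-\bar W_0}{\nu}\Big|\le\mathbb E\Big(\frac{|\bar W_1-z|}{\nu}-\frac12\Big)_+\le\int_{1/2}^\infty2T^{-10t}\,dt\le T^{-5}.
$$

With unlimited signs, the conditional law of $Y$ would be $\mathcal N(\bar W_0+\nu\theta,\nu^2)$, which is then within $T^{-5}$ of $\mathcal N(z,\nu^2)$ in total variation. The signs run out with probability at most $T^{-5}$. The total error is at most $4T^{-5}\le T^{-3}$. ∎

## Appendix C: Proof of Theorem 2.4

Let $\phi_x$ be column $x$ of $k^{1/2}$. We begin with two consequences of the standard maximum-variance argument; compare [19].

**Lemma C.1.** *For every integer $n\ge1$, there is a matrix $V\succeq I$ with*

$$
\log\det V\le2\gamma_n,\qquad \max_x\phi_x^\top V^{-1}\phi_x\le3\gamma_n/n.
$$

*Moreover, every nonnegative vector $w$ with $\sum_xw(x)\le n$ satisfies*

$$
\log\det\big(I+k^{1/2}\operatorname{diag}(w)k^{1/2}\big)\le5\gamma_n.
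$$

*Proof.* Start with $V_0=I$. Let $z_i$ maximize $\phi_x^\top V_{i-1}^{-1}\phi_x$, denote the maximum by $s_i^2\le1$, and set $V_i=V_{i-1}+\phi_{z_i}\phi_{z_i}^\top$. For $V=V_n$ we have $\log\det V=\sum_i\log(1+s_i^2)\le2\gamma_n$, and

$$
\phi_x^\top V^{-1}\phi_x\le\frac1n\sum_is_i^2\le\frac{2\gamma_n}{n\log2}\le\frac{3\gamma_n}{n}.
$$

For $S=\sum_xw(x)\phi_x\phi_x^\top$, monotonicity and concavity give

$$
\log\det(I+S)\le\log\det(V+S)\le\log\det V+\operatorname{tr}(V^{-1}S)\le5\gamma_n.\qquad∎
$$

Let $N=\lceil T/b\rceil$ be the number of epochs.

**Lemma C.2.** *Suppose that $D\le\beta\le T$. For every sequence of measurements and every integer $n\ge1$,*

$$
\sum_{j<N}\lambda_j\le20D\gamma_T,\qquad \operatorname{tr}B_j\le5\gamma_n\Big(\frac\beta n+\lambda_j\Big).
$$

*Proof.* By the Sherman–Morrison formula, $C_j=k^{1/2}M_j^{-1}k^{1/2}$, where

$$
M_j=I+\nu^{-2}\sum_{i<j}k^{1/2}a_ia_i^\top k^{1/2}.
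$$

Since $b\ge\beta$, we have $N\beta/\nu^2\le(T+\beta)/\nu^2\le T$. The matrix determinant lemma, (2.4) and Lemma C.1 give

$$
\sum_{j<N}\log(1+\lambda_j/\nu^2)=\log\det M_N\le5\gamma_T.
$$

With $Z$ as in (2.1), integration by parts shows that

$$
\lambda_j\le\operatorname{tr}(C_jH_j)=\mathbb E_Z\langle q(Z),Z-\hat\mu_j\rangle\le\sqrt{2\log K}\le\nu^2.
$$

The first claim now follows from $x\le2\log(1+x)$ on $[0,1]$.

For the second claim, $C_j\preceq k$ and $H_j\preceq\beta\operatorname{diag}p_j$ imply

$$
\log\det\Big(I+\frac n\beta B_j\Big)\le\log\det\big(I+nk^{1/2}\operatorname{diag}(p_j)k^{1/2}\big)\le5\gamma_n.
$$

Each eigenvalue $x$ of $nB_j/\beta$ satisfies $x\le(1+x)\log(1+x)\le(1+n\lambda_j/\beta)\log(1+x)$. Summing over the eigenvalues proves the claim. ∎

We turn to the theorem. By independence we may condition on $m$. The error term in (2.5) equals $cLT/\beta$. If $\beta<D$, playing $p_0$ earns $\langle p_0,m\rangle$ per round in expectation, and $\mathbb E\max u\le\sqrt{2L}\lesssim L/\beta$. This proves (2.5) in that case.

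Suppose now that $\beta\ge D$, and note that $\beta\le\sqrt T$. Couple the algorithm with the ideal process, using the same $f$. By Proposition 2.3, for each $f$ with $\|f\|_\infty\le D$ their states can be made to agree in all epochs, except with probability $NT^{-3}\le T^{-2}$. Together with (A.1), this shows that the values of $\mathbb E\langle p_j,f\rangle$ in the two processes differ by $O(DT^{-2})$.

Each query in epoch $j$ has expected reward $\mathbb E\langle\pi_j,f\rangle$. By (2.3) and (A.1),

$$
\mathbb E\langle\pi_j,f\rangle\ge\mathbb E\langle p_j,f\rangle-2(D+1)/\beta.
$$

Let $\ell_j\le b$ be the length of epoch $j$, so that $\sum_j\ell_j=T$. Proposition 2.2 yields

$$
T\big(\mathbb E\max u+\langle p_0,m\rangle\big)-\mathbb E\sum_tf(x_t)\lesssim\frac{LT}{\beta}+D+\mathbb E\sum_{j<N}\ell_j\operatorname{tr}B_j,
$$

where the last expectation refers to the ideal process. By Lemma C.2 with $n=n_T$,

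$$
\sum_{j<N}\ell_j\operatorname{tr}B_j\le5\gamma_{n_T}\big(\beta\gamma_T+20bD\gamma_T\big)\lesssim\beta L\log^2T\,\gamma_T\gamma_{n_T}=\frac{LT}{\beta}.
$$

Since $D\lesssim LT/\beta$, this proves (2.5). Inequality (2.6) follows from $\max f\le\max u+\epsilon$ and $\langle p_0,m\rangle\ge-\epsilon$. ∎

## Appendix D: Proof of Theorem 3.1

Condition on $m$. Any fixed action has simple regret at most $\sqrt{2\log K}+2\epsilon$, which covers the case $n=0$. Assume $n\ge1$, and write

$$
\hat p_j=P_j(\hat h_j),\qquad e_j=\hat h_j-h_j,\qquad \Delta^2=\epsilon^2+\frac{\gamma_n\log K}{n}.
$$

Note that $e_0=0$.

**Lemma D.1.** *For $1\le j\le J$, we have $\mathbb E\langle\hat p_{j-1}+\hat p_j,e_j^2\rangle\lesssim\Delta^2$.*

*Proof.* By the sampling rule, the left side equals

$$
\frac2n\,\mathbb E\sum_{i=1}^n\big(g_i(x_i)-h_j(x_i)\big)^2. \tag{D.1}
$$

We use the following identity for kernel ridge regression [21]. For arbitrary data $(x_i,o_i)_{i\le n}$, let $\hat o_i$ be the ridge prediction at $x_i$ from the earlier data. Let $s_i^2\le1$ be the corresponding GP posterior variance with unit noise. Then

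$$
\sum_i\frac{(o_i-\hat o_i)^2}{1+s_i^2}=\min_\theta\Big\{\sum_i(o_i-\langle\phi_{x_i},\theta\rangle)^2+\|\theta\|_2^2\Big\}. \tag{D.2}
$$

Given the design, predictions are linear in the data. With $o_i=h_j(x_i)+t_jm(x_i)$, we therefore have

$$
g_i(x_i)-h_j(x_i)=(\hat o_i-o_i)+t_jm(x_i)+t_j\hat\eta_i. \tag{D.3}
$$

For the first term, write $h_j=\sqrt{t_j}\,k^{1/2}\theta_0$ with $\theta_0$ standard normal. Take $\theta=\sqrt{t_j}(I-V^{-1})\theta_0$, with $V$ from Lemma C.1. Then

$$
\mathbb E\|\theta\|_2^2\le\operatorname{tr}(I-V^{-1})\le\log\det V\le2\gamma_n.
$$

Every coordinate of $h_j-k^{1/2}\theta$ is a centered Gaussian with variance at most $3\gamma_n/n$. Hence $\mathbb E\|h_j-k^{1/2}\theta\|_\infty^2\lesssim\gamma_n\log K/n$, and (D.2) gives $\mathbb E\sum_i(\hat o_i-o_i)^2\lesssim n\Delta^2$.

For the last term of (D.3), apply (D.2) to the noise and take $\theta=0$. Since $\eta_i$ is independent of $(\hat\eta_i,s_i)$,

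$$
\mathbb E\sum_i\frac{\sigma^2+\hat\eta_i^2}{1+s_i^2}\le n\sigma^2.
$$

It follows that $\mathbb E\sum_i\hat\eta_i^2\le2\,\mathbb E\sum_is_i^2/(1+s_i^2)\le4\gamma_n$. Substituting these bounds into (D.3) and (D.1) proves the lemma. ∎

Define $\Psi_j(h)=\mathbb E\max(h+\sqrt{1-t_j}\,u')$. This function is convex, and $P_j(h)$ is a subgradient at $h$. The increment $\xi_j=h_j-h_{j-1}$ is independent of $\hat h_{j-1}$, so

$$
\mathbb E\Psi_j(\hat h_{j-1}+\xi_j)=\mathbb E\Psi_{j-1}(\hat h_{j-1}).
$$

Put $\bar p_j=P_j(\hat h_{j-1}+\xi_j)$. Since $\hat h_j=(\hat h_{j-1}+\xi_j)+(e_j-e_{j-1})$, convexity gives

$$
\mathbb E\Psi_j(\hat h_j)\ge\mathbb E\Psi_{j-1}(\hat h_{j-1})+\mathbb E\langle\bar p_j,e_j-e_{j-1}\rangle. \tag{D.4}
$$

Gaussian hypercontractivity [17] states that, for independent standard Gaussian vectors $X$ and $X'$,

$$
\big\|\mathbb E[F(\sqrt\kappa X+\sqrt{1-\kappa}X')\mid X]\big\|_{L^2}\le\|F(X)\|_{L^{1+\kappa}}.
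$$

The increment $\xi_j$ carries a fraction $\kappa$ of the variance remaining at time $t_{j-1}$. Taking $F$ to be the indicator that $x$ is the selected maximizer yields

$$
\mathbb E[\bar p_j(x)^2\mid\hat h_{j-1}]\le\hat p_{j-1}(x)^{2/(1+\kappa)}.
$$

With the convention $0/0=0$, Hölder's inequality then gives

$$
\mathbb E\sum_x\frac{\bar p_j(x)^2}{\hat p_{j-1}(x)}\le\mathbb E\sum_x\hat p_{j-1}(x)^{\frac{1-\kappa}{1+\kappa}}\le K^{2\kappa}<3.
$$

By Cauchy–Schwarz and Lemma D.1, applied at stages $j-1$ and $j$, the last term of (D.4) is $O(\Delta)$ in absolute value. Summing over $j$,

$$
\mathbb E\Psi_J(\hat h_J)\ge\mathbb E\max u-O(J\Delta).
$$

Finally, $1-t_J\le1/T$, so $\langle\hat p_J,\hat h_J\rangle\ge\Psi_J(\hat h_J)-\sqrt{2\log K/T}$. The increment $u-h_J$ is centered and independent of $\hat p_J$. Therefore

$$
\mathbb Eu(\hat x)=\mathbb E\langle\hat p_J,\hat h_J-e_J\rangle\ge\mathbb E\max u-O(J\Delta).
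$$

Passing from $u$ to $f$ costs at most $2\epsilon$. The theorem follows from $n\ge T/(2J)$. ∎

## Appendix E: Proof of Proposition 4.1

(a) Choose a copy index $I$ uniformly from $\{1,\dots,T^2\}$. Let $m=\epsilon$ on the copies with index $I$, and $m=-\epsilon$ elsewhere. Then $\max f=\max u+\epsilon$.

Run the algorithm also on $u-\epsilon$, with the same noise and internal randomness. That run is independent of $I$, so it queries a copy with index $I$ with probability at most $1/T$. Otherwise the two runs coincide and every round has regret at least $2\epsilon$. Since regret is nonnegative, $R_T\ge2\epsilon T(1-1/T)$.

(b) Let $\theta\sim\mathcal N(0,I_d)$ and $s=\epsilon/\sqrt{2\log(8T)}$, and define

$$
u(x)=s\langle\theta,x\rangle/\sqrt d,\qquad m(x)=-u(x)\mathbf 1\{|u(x)|\le\epsilon\}.
$$

The queries that the algorithm would make on the zero function are independent of $\theta$. With probability at least $1-2Te^{-\epsilon^2/(2s^2)}=3/4$, all of them satisfy $|u(x)|\le\epsilon$. On this event the actual run makes the same queries, and $f(x_t)=0$ in every round.

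On the other hand, $\max u=s\|\theta\|_1/\sqrt d$ has mean $s\sqrt{2d/\pi}$ and variance at most $s^2$. Since $d>50$, Chebyshev's inequality gives $\max u\ge s\sqrt d/2$ with probability at least $3/4$. The assumption on $d$ implies $s\sqrt d/2>\epsilon$, so $\max f=\max u$ on this event.

Both events hold with probability at least $1/2$. Hence $R_T\ge Ts\sqrt d/4$, which is the stated bound. ∎
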